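# Minimax Rates for Differentially Private Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering fits a union of $k$ linear subspaces of dimension $q$ to $n$ points in $\mathbb R^d$. We ask how accurately the optimal subspaces can be released under differential privacy when no generative model is assumed. We first show that the guarantee of Wang, Wang and Singh for well-separated data is false as stated, and repair it with one further condition. We then give a private algorithm whose error is proportional to the residual of the clustering, and whose guarantee starts at a sample size independent of $d$. Once $n$ exceeds a threshold of order $\sqrt d$, its error matches a new lower bound in every parameter up to logarithmic factors. The earlier analysis needs $n$ of order $d^3$.

## 1 Introduction

Medical records, ratings and face images often lie near a union of low-dimensional subspaces. These subspaces are a useful summary, but publishing them can reveal information about individuals. Wang, Wang and Singh [1] studied their release under differential privacy, measuring error by the Wasserstein distance to the optimal subspaces.

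Their main utility result, Theorem 3.4 of [1], concerns $(\phi,\eta,\psi)$-well separated data. It asserts that clustering a random subsample gives error $O(\phi^2\sqrt k/(\psi-\eta))$. The sample-aggregate method [2] then adds noise of that order, divided by $\varepsilon$, to each of about $kqd$ coordinates. The resulting guarantee needs $n\gtrsim(kqd)^3/\varepsilon^2$, does not improve as $n$ grows, and has no matching lower bound. Moreover, its hypothesis does not determine the subspaces (Proposition 3.1).

We repair the hypothesis by requiring that no cluster can be covered by $k$ hyperplanes of its own subspace. Let $\Delta^2$ bound the clustering cost, and let $\gamma\ge0$ be a lower bound on the sines of the principal angles between different subspaces. For small $\Delta$ and $n$ above a threshold proportional to $\sqrt d/\varepsilon$, we prove that the minimax error is

$$\widetilde\Theta\left(\min\Big\{\frac{\Delta^2}{\gamma\psi},\frac{\Delta}{\sqrt\psi}\Big\}+\frac{\Delta}{\psi}\cdot\frac{d^{1/4}}{\sqrt{\varepsilon n}}\right).\tag{1}$$

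The hidden factors are logarithmic in $kq$ and $1/\delta$. In the notation of [1] one may take $\Delta^2=2\phi^2/k$. Below the threshold, the rate is $\Delta\sqrt d/(\varepsilon n)$ for fixed $k$, $q$ and separation parameters. Thus nearly noiseless data can be clustered privately from far fewer than $\sqrt d$ points.

**Related work.** We know of no later improvement of the agnostic theorem of [1]. The closest results concern either point centers or a single subspace. For $k$-means under the separation condition of [3], Huang and Liu [4] obtained the optimal Wasserstein error $\Theta(\phi^2)$; see also [5, 6, 7]. We follow their pattern of a coarse private solution followed by a local update. Subspaces, unlike centers, can intersect, and then the quadratic rate fails. For one subspace, the Gaussian mechanism is analyzed in [8], and recent stochastic rates appear in [9]. Singhal and Steinke [10] and Tsfadia [11] showed that a small residual reduces the dependence on $d$.

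Our aggregation step adapts the weighted averaging of [12, 13], with a private test in the style of [14]. Unordered tuples were treated in [6, 15]. Our refinement step perturbs sufficient statistics, as in [16]. Its new feature is to group points by residual size and spectrally truncate each group, which removes the polynomial dependence on $kq$. Related $n^{-1/2}$ privacy rates are known for heavy-tailed means [17] and covariance matrices [18]. Our lower bound uses fingerprinting [19] in the score form of [20]. Lower bounds that scale with the spread of the data appear in [11, 21].

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The Frobenius norm of a tuple of matrices is that of their concatenation. The projector onto $S_j$ is $P_j$, and decorations such as $S_j^*,P_j^*$ correspond. Throughout, $k\ge2$ and $K=kq$. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

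### 2.2 Subspace clustering

A dataset $\mathcal X$ consists of $n$ points in the unit ball of $\mathbb R^d$. A *solution* $\mathcal C=\{S_1,\dots,S_k\}$ consists of $k$ subspaces of dimension $q$. Put $\operatorname{dist}(x,\mathcal C)=\min_j\operatorname{dist}(x,S_j)$ and

$$\operatorname{cost}(\mathcal C)=\frac1n\sum_{x\in\mathcal X}\operatorname{dist}^2(x,\mathcal C),\qquad d_W^2(\mathcal C,\mathcal C')=\min_{\text{permutations }\pi}\sum_j\|P_j-P'_{\pi(j)}\|_F^2 .$$

A solution $\mathcal C^*$ is *optimal* if it minimizes the cost. The *clusters* of a solution assign each point to a nearest subspace, with ties broken by a rule depending only on the point and the solution.

As in [1], we assume a non-private approximate solver; ratio 2 suffices. Such solvers run in polynomial time for fixed $k,q$ [22].

### 2.3 Differential privacy

Two datasets are *neighbors* if they differ in one point. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(\mathcal X)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal X')\in E]+\delta$ for all neighbors and all events $E$. We take $0<\varepsilon\le1$ and $0<\delta\le1/2$.

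We use composition and two standard mechanisms [23]. Adding $\mathrm{Lap}(u/\varepsilon)$ to a scalar of sensitivity $u$ is $(\varepsilon,0)$-private. Adding independent $N(0,u^2\sigma^2)$ noise to the entries of a vector of $\ell_2$-sensitivity at most $3u$ is $(\varepsilon/3,\delta/3)$-private, where

$$\sigma=9\sqrt{2\ln(4/\delta)}/\varepsilon .$$

The definition also gives a *two-point bound*. If neighbors have unique optima at distance $2r$, then on one of them any private algorithm errs by at least $r$ with probability at least $(1-\delta)/(1+e^\varepsilon)$.

## 3 Private subspace clustering in the agnostic setting

### 3.1 Well-separation does not identify the subspaces

Let $\Delta_k^2$ be the optimal cost with $k$ subspaces. Let $\Delta_{k,-}^2$ and $\Delta_{k,+}^2$ be the optimal costs when one subspace has dimension $q-1$ or $q+1$, respectively. In [1], a dataset is $(\phi,\eta,\psi)$-*well separated* if

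$$\Delta_k^2\le\min\{\phi^2\Delta_{k-1}^2,\ \Delta_{k,-}^2-\psi,\ \Delta_{k,+}^2+\eta\}.\tag{2}$$

**Proposition 3.1.** *Let $k=q=2$, $d=5$ and $0<\nu<1$. For arbitrarily large $n$ there are neighboring $(\nu,\nu^2,1/6)$-well separated datasets whose optima are unique and at distance 2.*

*Proof.* Take $N$ copies of each of $e_1,e_2,e_3,e_4,\nu e_5$. Add one last point, either $(e_1+e_2)/\sqrt2$ or $(e_1+e_3)/\sqrt2$, so that $n=5N+1$. The matrix $\frac1n\sum xx^\top$ has four eigenvalues at least $N/n$, and the eigenvalue $N\nu^2/n$ in direction $e_5$.

Two planes span at most four dimensions, so their cost is at least $N\nu^2/n$. Equality holds exactly when they lie in $e_5^\perp$ and contain $e_1,\dots,e_4$ and the last point. The unique optima therefore pair the coordinates as $\{12,34\}$ and $\{13,24\}$, and these are at distance 2. Counting dimensions also gives $\Delta_1^2\ge2N/n$ and $\Delta_{2,-}^2\ge\Delta_2^2+N/n$. Together with $\Delta_2^2\le\nu^2$, this proves (2). ∎

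A subsample of fixed size misses the last point with probability tending to one. A solver run on it cannot be within $O(\nu^2)$ of the optimum with probability $3/4$ on both datasets. For small $\nu$ this contradicts Theorem 3.4 of [1]. The gap is in Lemma B.7 there, which assumes that a point near a subspace $S$ is far from every subspace that is far from $S$.

### 3.2 A separation condition that suffices

**Definition 3.2.** $\mathcal X$ is $(\Delta,\psi,\kappa,\gamma)$-*separated* if there are a solution $\mathcal C^\circ$, called the witness, and a partition $\mathcal X_1^\circ,\dots,\mathcal X_k^\circ$ with the following properties. For $x\in\mathcal X_j^\circ$ write $a(x)=\operatorname{dist}(x,S_j^\circ)$ and $h(x)=\min_{l\ne j}\operatorname{dist}(x,S_l^\circ)$. For every $j$ and all unit vectors $v,v_1,\dots,v_k\in S_j^\circ$:

- **(S1)** $\frac1n\sum_{x\in\mathcal X}a(x)^2\le\Delta^2$.
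- **(S2)** $\frac1n\sum_{x\in\mathcal X_j^\circ}\min\{\langle x,v\rangle^2,h(x)^2\}\ge\psi$.
- **(S3)** $\frac1n\sum_{x\in\mathcal X_j^\circ}\min_{l\le k}\langle x,v_l\rangle^2\ge\kappa$.
- **(S4)** All principal angles between $S_j^\circ$ and $S_l^\circ$, $l\neq j$, have sine at least $\gamma$.

Only (S3) is new. Condition (S4) is empty when $\gamma=0$, which we allow. To compare the others with (2), suppose that (2) holds with $\phi^2\le1/2$, and take $\mathcal C^\circ=\mathcal C^*$. Deleting the subspace of the smallest cluster gives $\Delta_{k-1}^2\le\Delta_k^2+1/k$, so (S1) holds with $\Delta^2=2\phi^2/k$. Replacing $S_j^*$ by $S_j^*\cap v^\perp$ raises the cost by at most the left side of (S2), so (S2) holds with the same $\psi$. For $q=1$, (S3) follows from (S2) with $\kappa=\psi$.

**Lemma 3.3 (Stability).** *Suppose (S1)–(S3) hold with $0<\kappa\le\psi\le1$. If $\zeta:=\Delta+\sqrt{\operatorname{cost}(\mathcal C)}\le\sqrt{\kappa\psi}/5$, then $d_W(\mathcal C,\mathcal C^\circ)\le2\zeta/\sqrt\psi$.*

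In particular, when $\Delta^2\le c\kappa\psi$, every optimum satisfies

$$d_W(\mathcal C^*,\mathcal C^\circ)\le4\Delta/\sqrt\psi.\tag{3}$$

### 3.3 The algorithm and its guarantee

The algorithm is given $\Delta,\psi,\kappa,\gamma$ and a failure probability $\beta\in(0,1/2]$. Set

$$b=\Big\lceil\frac{10^4}{\kappa}\Big(K\ln\frac{17}\kappa+\ln\frac1\beta\Big)\Big\rceil,\qquad M=\lfloor n/b\rfloor,\qquad R=\frac{136\Delta}{\sqrt\psi},$$

$$m=\sigma\Big(2\sqrt d+\sqrt{2\ln(35K^2/\beta)}\Big),\qquad s=\frac mn,\qquad s_0=\frac1{230\,b\sqrt K}.$$

Thus $s=\widetilde\Theta(\sqrt d/(\varepsilon n))$. A *noise matrix* is a fresh matrix with independent $N(0,\sigma^2)$ entries.

---
**Algorithm 1** Aggregation

1. **Subsampling:** Draw $M$ disjoint random blocks of $b$ points. Let $\mathcal C^i$ be the solver's output on block $i$.
2. **Weights:** Let $f_i$ be the fraction of indices $i'$ with $d_W(\mathcal C^i,\mathcal C^{i'})\le R$, and put $w_i=\max\{f_i-0.6,0\}$. Reset $w_i=0$ if two projectors of $\mathcal C^i$ are within Frobenius distance $6R$. Let $W=\sum_iw_i$.
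3. **Test:** If $W=0$ or $W+\mathrm{Lap}(6/\varepsilon)<M/5$, stop and report failure.
4. **Averaging:** Order each solution of positive weight by its best matching to a fixed one of them. Put $\bar P_j=\sum_iw_iP_j^i/W$.
5. **Output:** Add $40R/M$ times a noise matrix to each $\bar P_j$. Let $\tilde S_j$ be the top-$q$ eigenspace of the symmetric part. Return $\tilde{\mathcal C}=\{\tilde S_j\}$ in uniformly random order.

---

If $s>s_0$ or $\gamma<16R$, the final output is $\hat{\mathcal C}=\tilde{\mathcal C}$. Otherwise we take one private regression step.

---
**Algorithm 2** Refinement by residual levels

1. **Coordinates:** Let $U_j$ be an orthonormal basis of $\tilde S_j$. For $x$ in cluster $j$ of $\tilde{\mathcal C}$, put $y=U_j^\top x$ and $r=x-U_jy$.
2. **Levels:** Let $L=\lceil\log_2\sqrt K\rceil$ and $\tau_t=2^t\Delta/\sqrt{Ks}$. The level of $x$ is the least $t\in\{0,\dots,L\}$ with $\|r\|\le\tau_t$, or $L+1$ if there is none.
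3. **Statistics:** Summing over points of cluster $j$ and level $t$, form $G_{jt}=\sum yy^\top$ and $H_{jt}=\sum ry^\top$.
4. **Noise:** Obtain $\tilde G_{jt}$ by adding the symmetric part of a noise matrix. For $t\le L$, obtain $\tilde H_{jt}$ by adding $\tau_t$ times a noise matrix.
5. **Truncation:** Let $\Pi_{j0}=I$. For $1\le t\le L$, let $\Pi_{jt}$ project onto the eigenvectors of $\tilde G_{jt}$ with eigenvalue above $2m$. Put $\hat H_j=\sum_{t\le L}\tilde H_{jt}\Pi_{jt}$ and $\hat G_j=\sum_{t\le L+1}\tilde G_{jt}$.
6. **Output:** Return $\hat S_j=\operatorname{range}(U_j+\hat B_j)$, where $\hat B_j=(I-U_jU_j^\top)\hat H_j\hat G_j^{-1}$. If some $\hat G_j$ is singular, return $\tilde{\mathcal C}$.

---

**Theorem 3.4.** *Let $0<\kappa\le\psi\le1$, $0\le\gamma\le1$, $0<\Delta^2\le c\kappa\psi$ and $n\ge Cb\ln(1/(\delta\beta))/\varepsilon$. The algorithm is $(\varepsilon,\delta)$-private on all datasets. If $\mathcal X$ is $(\Delta,\psi,\kappa,\gamma)$-separated, then with probability at least $1-\beta$, every optimum $\mathcal C^*$ satisfies*

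$$d_W(\hat{\mathcal C},\mathcal C^*)\le C\cdot\begin{cases}\min\Big\{\dfrac{\Delta^2}{\gamma\psi},\dfrac\Delta{\sqrt\psi}\Big\}+\dfrac{\Delta\sqrt{s\ln K}}\psi,&s\le s_0,\\[3mm]\dfrac\Delta{\sqrt\psi}\cdot\dfrac s{s_0},&s>s_0.\end{cases}$$

Lemma 3.3 and Theorem 3.4 are proved in Appendix B.

### 3.4 Discussion

In the notation of [1], the first term is $O(\min\{\phi^2/(k\gamma\psi),\ \phi/\sqrt{k\psi}\})$. For constant $\gamma$, this is smaller by a factor of order $k^{3/2}$ than the bound claimed in [1] before any noise is added. Our privacy term bounds the total error over all coordinates and vanishes as $n$ grows. The guarantee starts at $n=\widetilde O(K/(\kappa\varepsilon))$, and the case $s\le s_0$ starts at $n=\widetilde O(K^{3/2}\sqrt d/(\kappa\varepsilon))$.

The solver only sees $b$ points at a time, and $b$ is independent of $n$ and $d$. All other steps take polynomial time in $n,d,k,q$.

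The levels give the sharp dependence on $K$. Clipping all residuals at one radius $\tau$ gives the error bound $\Delta^2/\tau+\tau s\sqrt K$ for the normalized cross moments, which is at least $\Delta\sqrt s\,K^{1/4}$. Truncation instead pays for noise only in directions supported by many points of a given level.

The price of the theorem is (S3), the requirement $\Delta^2\le c\kappa\psi$, and knowledge of bounds on the parameters. Proposition 3.1 shows that (2) alone cannot replace these hypotheses.

## 4 A matching lower bound

**Theorem 4.1.** *Let $k,q\ge2$, $d\ge\max\{2K,C\}$ and $\delta\le\varepsilon/(30d)$. Let $\psi\le c/K$, $0<\kappa\le\psi/k^2$, $0<\Delta^2\le c\kappa\psi$, $0\le\gamma\le1/2$ and $n\ge K^C/\psi$. Put $s_*=\sqrt d/(\varepsilon n)$. For every $(\varepsilon,\delta)$-private algorithm there is a $(\Delta,\psi,\kappa,\gamma)$-separated dataset on which, with probability at least $c$, the output is at distance at least*

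$$c\left(\min\Big\{\frac{\Delta^2}{\gamma\psi},\frac\Delta{\sqrt\psi}\Big\}+\min\Big\{1,\ \frac{\Delta\sqrt{s_*}}\psi+\frac{\Delta s_*}{\psi^{3/2}}\Big\}\right)$$

*from every optimum.*

The proof is in Appendix C. The restriction on $\psi$ is mild, since (S2) forces $\psi\le1/K$.

Take $\beta$ to be a small constant. For $s\le s_0$, the two theorems establish (1) on this parameter range. The first terms agree up to a constant, and the privacy terms agree up to $O(\sqrt{\ln K}\,\ln^{1/4}(1/\delta))$. In particular, no bound quadratic in $\Delta$ is possible when subspaces may intersect. For $s>s_0$ and errors below a constant, the bounds differ by a factor $\widetilde O(K^{3/2}\psi/\kappa)$, which does not depend on $n,d,\varepsilon,\Delta$ or $\gamma$.

## 5 Conclusion

Under a corrected separation condition, we determined the minimax Wasserstein error of private agnostic subspace clustering up to logarithms, for $n$ above a threshold of order $\sqrt d$. Below the threshold, the exact dependence on $k,q,\psi,\kappa$ remains open. We also do not know the weakest form of the condition $\Delta^2\le c\kappa\psi$.

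## Appendix A  Basic facts about subspaces

For subspaces of equal dimension we use the standard relations

$$\|P-P'\|=\|(I-P')P\|,\qquad\|P-P'\|_F^2=2\|(I-P')P\|_F^2,$$

and $|\operatorname{dist}(x,S)-\operatorname{dist}(x,S')|\le\|P-P'\|\,\|x\|$.

**Proposition A.1.** *Let $U\in\mathbb R^{d\times q}$ have orthonormal columns. For $B$ with $U^\top B=0$, let $P_B$ project onto $\operatorname{range}(U+B)$.*

1. *$\|P_B-P_{B'}\|_F\le\sqrt2\|B-B'\|_F$. If $\|B\|,\|B'\|\le1/10$, then also $\|B-B'\|_F\le\|P_B-P_{B'}\|_F$.*
2. *Every rank-$q$ projector $P$ with $\|P-UU^\top\|\le1/2$ equals $P_B$ for some $B$ with $\|B\|\le1$ and $\|B\|_F\le\|P-UU^\top\|_F$.*
3. *If $\|B\|\le1$, then $\|(I-UU^\top)AU-BU^\top AU\|_F\le2\|(I-P_B)A\|_F$ for every $d\times d$ matrix $A$.*

*Proof.* The singular values of $U+B$ are at least 1, and $(I-P_{B'})(U+B)=(I-P_{B'})(B-B')$. This gives the first inequality.

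Let $T_B=I-(U+B)U^\top$. Then $T_B=T_B(I-P_B)$ and $\|T_B\|\le1+\|B\|$. Since $B-B'=T_{B'}(I-P_{B'})P_B(U+B)$, the reverse inequality holds with constant $1.1^2/\sqrt2<1$. Part 3 holds because the matrix on its left is $T_BAU$.

In part 2, $U^\top$ is invertible on the range of $P$, so $B$ exists. Its singular values are the tangents of the principal angles, and these are at most $2/\sqrt3$ times the sines. ∎

**Proposition A.2.** *Let $\mathcal C^*$ be optimal with clusters $\mathcal X_j^*$, and let $A_j^*=\sum_{x\in\mathcal X_j^*}xx^\top$. Then $S_j^*$ is a top-$q$ eigenspace of $A_j^*$, and $\sum_j\|(I-P_j^*)A_j^*\|_F\le n\operatorname{cost}(\mathcal C^*)$.*

*Proof.* If the first claim failed, replacing $S_j^*$ by a top eigenspace would lower the cost. Hence $(I-P_j^*)A_j^*$ is positive semidefinite, and its Frobenius norm is at most its trace. The traces sum to $n\operatorname{cost}(\mathcal C^*)$. ∎

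## Appendix B  Proofs of the upper bound

### B.1 Proof of Lemma 3.3

**Lemma B.1.** *Let $\mathcal X$ be separated. Then $\|P_j^\circ-P_l^\circ\|\ge\sqrt\psi-\Delta$ for $j\ne l$. Further, let $\mathcal C$ satisfy $\max_j\|P_j-P_j^\circ\|\le\rho$, and let $\mathcal Y_j$ be the points of $\mathcal X_j^\circ$ that $\mathcal C$ assigns to $j$.*

1. *If $\Delta+2\rho\le\sqrt{\psi/2}$, then $\frac1n\sum_{x\in\mathcal Y_j}\langle x,v\rangle^2\ge\psi/2$ for all unit $v\in S_j^\circ$.*
2. *Suppose $\gamma>0$, $\rho\le\gamma/4$, and $\mathcal C$ assigns $x\in\mathcal X_j^\circ$ to $l$. Then $\operatorname{dist}(x,S_l^\circ)\le a(x)+\gamma\|x\|/2$. If $l\ne j$, then $\|x\|\le4a(x)/\gamma$.*

*Proof.* On $\mathcal X_j^\circ$ we have $h(x)\le a(x)+\|P_j^\circ-P_l^\circ\|$. The first claim follows from (S1), (S2) and Minkowski's inequality.

If $\mathcal C$ assigns $x\in\mathcal X_j^\circ$ to $l$, then

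$$\operatorname{dist}(x,S_l^\circ)\le\operatorname{dist}(x,S_l)+\rho\|x\|\le\operatorname{dist}(x,S_j)+\rho\|x\|\le a(x)+2\rho\|x\|.$$

So the points outside $\mathcal Y_j$ contribute at most $(\Delta+2\rho)^2$ to (S2), which proves part 1.

The display also gives the first claim of part 2. For $l\ne j$, the angles from $x$ to $S_j^\circ$ and $S_l^\circ$ sum to at least $\arcsin\gamma$. Subadditivity of the sine gives $\gamma\|x\|\le a(x)+\operatorname{dist}(x,S_l^\circ)\le2a(x)+\gamma\|x\|/2$. ∎

*Proof of Lemma 3.3.* Fix $j$. Let $v_l\in S_j^\circ$ be a top right singular vector of $(I-P_l)P_j^\circ$. For $x\in\mathcal X_j^\circ$,

$$\min_l\big(\|P_l-P_j^\circ\|\,|\langle x,v_l\rangle|\big)\le\operatorname{dist}(P_j^\circ x,\mathcal C)\le a(x)+\operatorname{dist}(x,\mathcal C).$$

Square, sum and use (S3). Some $l$ then satisfies $\|P_l-P_j^\circ\|\le\rho:=\zeta/\sqrt\kappa\le\sqrt\psi/5$. The witness projectors are at least $4\sqrt\psi/5$ apart, so different $j$ receive different $l$. Relabel so that $l=j$.

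Since $\Delta+2\rho\le3\sqrt\psi/5$, Lemma B.1(1) applies and gives

$$\frac\psi4\sum_j\|P_j-P_j^\circ\|_F^2\le\frac1n\sum_j\sum_{x\in\mathcal Y_j}\|(I-P_j)P_j^\circ x\|^2\le\frac1n\sum_x\big(a(x)+\operatorname{dist}(x,\mathcal C)\big)^2\le\zeta^2.\qquad∎$$

### B.2 Privacy

Fix the block indices and the solver's randomness. Neighboring datasets then give lists of solutions that differ in at most one entry. View the two weight vectors $w,w'$ as indexed by the $M+1$ entries of the combined list. Each common weight changes by at most $1/M$, and all weights are at most $0.4$. Thus $\|w-w'\|_1\le2$.

If $\min\{W,W'\}<M/10$, each run passes the test with probability at most $e^{-\varepsilon(M/10-2)/6}\le\delta/3$. The two output laws are then within total variation $\delta/3$.

Suppose instead that $W,W'\ge M/10$. The test is $\varepsilon/3$-private. Call an entry *active* if it has positive weight in either list. Each active entry is within $R$ of more than $0.6M-1$ common entries. Any two active entries therefore share such a neighbor, and are within $2R$ in $d_W$.

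Suppose two active entries are ordered so that their Frobenius distance is at most $4R$. Any other matching contains a pair at distance more than $6R-4R=2R$, so the given matching is their unique best one. Ordering all active entries against one reference thus gives mutually best matchings. Up to a common permutation, this ordering does not depend on the reference.

The ordered active entries have diameter at most $2R$. The normalized weights have total variation distance at most $\|w-w'\|_1/W\le20/M$. The two averages consequently differ by at most $40R/M$. The final random permutation makes the output law independent of the common ordering, so step 5 is $(\varepsilon/3,\delta/3)$-private.

In Algorithm 2, given $\tilde{\mathcal C}$, each point contributes a vector of norm at most $\sqrt2$ to the list of all $G_{jt}$ and all $H_{jt}/\tau_t$ with $t\le L$. The sensitivity is less than 3, so this step is also $(\varepsilon/3,\delta/3)$-private. Composition proves the privacy claim.

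### B.3 Accuracy of aggregation

A standard Gaussian matrix with at most $d$ rows and columns has norm above $2\sqrt d+t$ with probability at most $e^{-t^2/2}$ [24]. The algorithms use at most $7K^2$ noise matrices. With probability at least $1-\beta/5$, all have norm at most $m$. We work on this event.

**Lemma B.2.** *Except with further probability $2\beta/5$, the test passes and $d_W(\tilde{\mathcal C},\mathcal C^\circ)\le R(3+s/s_0)$.*

*Proof.* Take a $\kappa/8$-net of the unit sphere of each $S_j^\circ$, of size at most $(17/\kappa)^q$. Restricted to these nets, (S2) and (S3) concern at most $2k(17/\kappa)^K$ functions with values in $[0,1]$ and means at least $\kappa$.

The Chernoff bound holds for sampling without replacement [25]. So the mean of one function on one block is below half its full mean with probability at most $e^{-b\kappa/8}$. Rounding to the net changes a function by at most $\kappa/4$. A given block therefore satisfies (S2) and (S3) with $\psi/4$ and $\kappa/4$, except with probability $\beta/100$. By Markov's inequality, at most $M/20$ blocks fail, except with probability $\beta/5$.

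The block means of $a(x)^2$ average at most $2\Delta^2$, so at most $M/20$ of them exceed $49\Delta^2$. Hence at least $0.9M$ blocks are $(7\Delta,\psi/4,\kappa/4,0)$-separated with witness $\mathcal C^\circ$. On these blocks Lemma 3.3 applies with $\zeta\le17\Delta$, and gives $d_W(\mathcal C^i,\mathcal C^\circ)\le R/2$. Call these entries good.

The projectors of a good entry are at least $\sqrt\psi-\Delta-R>6R$ apart, since $\Delta\le\sqrt c\,\psi$. Each good entry thus has weight at least $0.3$, and $W\ge0.27M$. The test passes except with probability $\beta/5$.

Every entry of positive weight is within $R$ of a good entry, and so within $3R/2$ of $\mathcal C^\circ$. Ordering these entries against $\mathcal C^\circ$ puts them within $3R$ of each other. By B.2 this is the algorithm's ordering, up to a common permutation. Hence $\|\bar P-P^\circ\|_F\le3R/2$.

Let $Z_j$ be the matrix added in step 5, so that $\|Z_j\|\le40Rm/M\le80Rbs$. The projector $\tilde P_j$ maximizes $\langle\bar P_j+Z_j,P\rangle$ over rank-$q$ projectors. Therefore

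$$\tfrac12\|\tilde P_j-P_j^\circ\|_F^2=\langle P_j^\circ,P_j^\circ-\tilde P_j\rangle\le\langle\bar P_j-P_j^\circ+Z_j,\ \tilde P_j-P_j^\circ\rangle.$$

As $\tilde P_j-P_j^\circ$ has rank at most $2q$, we get $\|\tilde P_j-P_j^\circ\|_F\le2\|\bar P_j-P_j^\circ\|_F+2\sqrt{2q}\|Z_j\|$. The total distance is at most $3R+160\sqrt{2K}\,Rbs\le R(3+s/s_0)$. ∎

### B.4 Accuracy of refinement

Assume $s\le s_0$ and $\gamma\ge16R$, and put $\rho=4R$. Fix any optimum $\mathcal C^*$. By Lemma B.2 and (3), we may order $\tilde{\mathcal C}$ and $\mathcal C^*$ so that both are within Frobenius distance $\rho$ of $\mathcal C^\circ$. The choices of $b$ and $c$ give

$$s\le\frac\psi{1088^2K},\qquad\tau_0\ge2\rho,\qquad\rho\le\min\Big\{\frac\gamma4,\frac{\sqrt\psi}{10}\Big\}.\tag{4}$$

Write $G_j=\sum_tG_{jt}$ and $H_j=\sum_tH_{jt}$, summing over all levels.

**Lemma B.3.** $\|\hat H-H\|_F\le11\,n\Delta\sqrt{Ls}$.

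*Proof.* Every point has $\|r\|\le a(x)+\rho$. Points of level at least 1 have $\|r\|>2\rho$, and hence $\|r\|\le2a(x)$. Their squared residuals sum to at most $4n\Delta^2$.

Fix a cell $(j,t)$ with $1\le t\le L$ and $n_{jt}$ points, and write $\Pi=\Pi_{jt}$. If $Z$ is the noise matrix used for $\tilde H_{jt}$, then

$$\tilde H_{jt}\Pi-H_{jt}=\tau_tZ\Pi-H_{jt}(I-\Pi),$$

and the two terms are orthogonal.

On the range of $\Pi$, the quadratic form of $G_{jt}$ is at least $m$. Thus $\operatorname{rank}\Pi\le\operatorname{tr}G_{jt}/m\le n_{jt}/m$. Every residual in the cell exceeds $\tau_t/2$, so

$$\|\tau_tZ\Pi\|_F^2\le\tau_t^2\,m\,n_{jt}\le4m\sum_{\text{cell}}\|r\|^2.$$

Next write $H_{jt}=EY^\top$, where $E$ and $Y$ have columns $r$ and $y$. We have $\|Y^\top(I-\Pi)\|^2=\|(I-\Pi)G_{jt}(I-\Pi)\|\le3m$, so

$$\|H_{jt}(I-\Pi)\|_F^2\le3m\sum_{\text{cell}}\|r\|^2.$$

By Cauchy–Schwarz over the levels, levels $1,\dots,L$ together contribute error at most $\sqrt{L\cdot7m\cdot4n\Delta^2}=n\Delta\sqrt{28Ls}$. Level 0 contributes at most $\tau_0m\sqrt K=n\Delta\sqrt s$. Omitting level $L+1$ contributes at most $\sum\|r\|\le4n\Delta^2/\tau_L\le4n\Delta\sqrt s$. Adding the three bounds proves the lemma. ∎

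By Proposition A.1(2), $S_j^*=\operatorname{range}(U_j+B_j^*)$ with $U_j^\top B_j^*=0$, $\|B_j^*\|\le1$ and $\|B^*\|_F\le2\rho$.

**Lemma B.4.** $\sum_j\|H_j-B_j^*G_j\|_F\le66\,n\Delta^2/\gamma$.

*Proof.* Let $\tilde{\mathcal X}_j$ be the clusters of $\tilde{\mathcal C}$. Apply Proposition A.1(3) with $A=\sum_{x\in\tilde{\mathcal X}_j}xx^\top$, and compare $A$ with $A_j^*$. This gives

$$\|H_j-B_j^*G_j\|_F\le2\|(I-P_j^*)A_j^*\|_F+2\sum_{x\in\tilde{\mathcal X}_j\triangle\mathcal X_j^*}\operatorname{dist}(x,S_j^*)\,\|x\|.$$

The first terms sum to at most $2n\Delta^2$ by Proposition A.2.

A point in the symmetric difference receives two different labels, so one of them differs from its witness label. Lemma B.1(2) gives $\|x\|\le4a(x)/\gamma$. One of the two labels is $j$, so the same lemma gives $\operatorname{dist}(x,S_j^*)\le a(x)+3\gamma\|x\|/4\le4a(x)$. Each point lies in at most two symmetric differences. The second terms therefore sum to at most $64n\Delta^2/\gamma$. ∎

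*Proof of Theorem 3.4.* Privacy was proved in B.2. If $s>s_0$, the bound follows from Lemma B.2 and (3). If $s\le s_0$ and $\gamma<16R$, the same two results give error $O(\Delta/\sqrt\psi)$. This suffices, because then $\Delta^2/(\gamma\psi)\ge\Delta/(2176\sqrt\psi)$.

In the remaining case, let $u\in\tilde S_j$ be a unit vector. It is within $\rho$ of $P_j^\circ u$. Lemma B.1(1) and Minkowski's inequality give

$$\Big(\frac1n\sum_{x\in\tilde{\mathcal X}_j}\langle x,u\rangle^2\Big)^{1/2}\ge(1-\rho)\sqrt{\psi/2}-\rho\ge\frac{\sqrt\psi}2.$$

So $G_j\succeq(n\psi/4)I$. By (4) and $L+2\le3\sqrt K$, we have $\|\hat G_j-G_j\|\le(L+2)m\le n\psi/8$. Hence $\|\hat G_j^{-1}\|\le8/(n\psi)$. Now

$$\hat B_j-B_j^*=\Big[(I-U_jU_j^\top)(\hat H_j-H_j)+(H_j-B_j^*G_j)+B_j^*(G_j-\hat G_j)\Big]\hat G_j^{-1}.$$

Over all $j$, the last term in brackets has Frobenius norm at most $2\rho(L+2)ns\le3n\Delta\sqrt s$, again by (4). Lemmas B.3 and B.4 and Proposition A.1(1) yield

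$$d_W(\hat{\mathcal C},\mathcal C^*)\le\frac{8\sqrt2}\psi\Big(14\Delta\sqrt{Ls}+\frac{66\Delta^2}\gamma\Big).$$

Finally, $\Delta^2/(\gamma\psi)\le\Delta/\sqrt\psi$ because $\gamma\ge16R$. ∎

## Appendix C  Proof of the lower bound

### C.1 Anchor points

We first build points that enforce (S2) and (S3). For $y$ uniform on the unit sphere of $\mathbb R^q$ and any unit $v$, we have $\Pr[|\langle y,v\rangle|\le t/\sqrt q]\le t$. A union bound with $t=1/(2p)$ gives $\mathbb E\min_{l\le p}\langle y,v_l\rangle^2\ge1/(8p^2q)$ for all unit $v_1,\dots,v_p$. By Hoeffding's inequality and a net, there is a multiset $\Omega$ of $K^{O(1)}$ unit vectors with

$$\frac1{|\Omega|}\sum_{y\in\Omega}\min_{l\le p}\langle y,v_l\rangle^2\ge\frac1{16p^2q}\qquad\text{for }p\in\{2,k\}\text{ and all unit }v_l.\tag{5}$$

Replace $\Omega$ by its images under the $q$ cyclic coordinate shifts, and then under the sign patterns given by $q$ columns of a Hadamard matrix of order less than $2q$. This preserves (5) and the polynomial size, and makes the second moment exactly $I/q$.

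Write $\mathbb R^d=\mathbb R^K\times\mathbb R^D$, where $D\ge d/2$. The *base subspaces* are the $k$ coordinate blocks of $\mathbb R^K$. Place equally many copies of $\frac12\Omega$ in each, and call these points *anchors*. In each block, $\frac1n\sum xx^\top$ is $\lambda$ times the projector. Since $n\ge K^C/\psi$, we can arrange $256\psi\le\lambda\le257\psi$. There are $4nK\lambda\le n/4$ anchors. All datasets below are padded to size $n$ with zero vectors.

By (5), the anchors contribute at least $\lambda/(16k^2)\ge16\kappa$ to (S3). Suppose the second basis vector of each subspace is orthogonal to all the other subspaces. Then $h(y/2)\ge|y_2|/2$, and the anchors contribute at least $\lambda/64\ge4\psi$ to (S2).

### C.2 The first term

Put $\gamma'=\max\{\gamma,16\Delta/\sqrt\psi\}\le1/2$ and $\theta=\frac12\arcsin\gamma'$. Change the first basis vectors of the first two base subspaces to

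$$u_\pm=\cos\theta\,e_1\pm\sin\theta\,e_{q+1},$$

moving their anchors with them. Add $\lfloor n/4\rfloor$ identical points along $e_1$, with total normalized second moment $\mu e_1e_1^\top$, where $\mu=\Delta^2/\gamma'^2\le\psi/256$. Their cost is $\mu\sin^2\theta\le\Delta^2/2$. The dataset is $(\Delta,\psi,\kappa,\gamma')$-separated.

By (3) and Lemma B.1(2), every optimum assigns each anchor to its own subspace. By Proposition A.2, an optimum is then determined by the cluster that receives the added points. A cluster $l\ge3$ would give cost $\mu$, which is too large. Clusters 1 and 2 give equal costs, by symmetry of the second moments.

There are thus exactly two optima. Each rotates one of $u_\pm$ toward $e_1$, to a vector $\tilde u_\pm$, through an angle $\vartheta\in(0,\theta)$ with

$$\tan2\vartheta=\frac{\mu\gamma'}{\lambda+\mu\cos2\theta}.$$

Their distance is $2\sin\vartheta\ge c\Delta^2/(\gamma'\psi)$.

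Replace one zero vector by a sufficiently small nonzero multiple of $\tilde u_+$, or of $\tilde u_-$. The two resulting datasets are separated and are neighbors. Each new point lies on exactly one of the two optima, which becomes the unique optimum. The two-point bound now gives the first term of Theorem 4.1, with probability at least $1/4$.

### C.3 A fingerprinting lemma

Let $p(t)=\cos^2(\pi t/2)$ on $[-1,1]$, extended by zero. This is a $C^1$ density. Its score $\ell=-p'/p$ has mean zero and variance $\pi^2$. We apply $\ell$ entrywise.

**Lemma C.1.** *Let $y_1,\dots,y_{KN}\in\mathbb R^K$ be unit vectors with $\sum_iy_iy_i^\top=NI$. Let $z_i=By_i+\nu\xi_i$, where the entries of $B/\alpha\in\mathbb R^{D\times K}$ and of $\xi_i\in\mathbb R^D$ are independent with density $p$. Assume $0<\alpha\le\nu\sqrt D/(\varepsilon N)$ and $\delta\le\varepsilon/(30d)$, and put $\varrho=\alpha\sqrt{DK}$. Every estimator $\hat B$ that is $(\varepsilon,\delta)$-private in the $z_i$ satisfies*

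$$\Pr\big[\|\hat B-B\|_F\ge\varrho/20\big]\ge10^{-5}.$$

*Proof.* We may clip the entries of $\hat B$ to $[-\alpha,\alpha]$. Put $F=\hat B-B$ and $\omega^2=\mathbb E\|F\|_F^2$, so that $\|F\|_F\le2\varrho$.

Let $f(B,z)$ be the joint density. Integration by parts gives $\int F_{uv}\,\partial f/\partial B_{uv}=1$ for each entry. Summing over the entries,

$$DK=-\frac1\alpha\mathbb E\langle F,\ell(B/\alpha)\rangle+\frac1\nu\sum_i\mathbb EV_i,\qquad V_i=\langle Fy_i,\ell(\xi_i)\rangle.\tag{6}$$

The first term is at most $\pi\omega\sqrt{DK}/\alpha$.

Let $F'$ be the error when $\xi_i$ is replaced in the input by an independent copy, and put $V_i'=\langle F'y_i,\ell(\xi_i)\rangle$. The matrix $F'$ has the law of $F$ and is independent of $\xi_i$. Thus $\mathbb EV_i'=0$ and $\mathbb E|V_i'|\le\pi(\mathbb E\|Fy_i\|^2)^{1/2}$.

Condition on everything except the estimator's randomness. Both $V_i$ and $V_i'$ are bounded in absolute value by $2\varrho\|\ell(\xi_i)\|$. Integrate the privacy inequality over the tails of their positive and negative parts, and use $e^\varepsilon-1\le2\varepsilon$. Removing the conditioning gives

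$$\mathbb EV_i\le\mathbb EV_i'+2\varepsilon\,\mathbb E|V_i'|+4\pi\delta\varrho\sqrt D.$$

By Cauchy–Schwarz, $\sum_i(\mathbb E\|Fy_i\|^2)^{1/2}\le N\sqrt K\,\omega$. Substituting into (6) and using $N/\nu\le\sqrt D/(\varepsilon\alpha)$,

$$DK\le\frac{3\pi\omega\sqrt{DK}}\alpha+\frac{4\pi\delta}\varepsilon(DK)^{3/2}.$$

The last term is at most $DK/2$, so $\omega\ge\varrho/19$. Since $\|F\|_F\le2\varrho$, the required probability is at least $(19^{-2}-20^{-2})/4>10^{-5}$. ∎

Let $\mathcal C(B)$ be the solution whose $j$th subspace is $\{(u,Bu):u\text{ in block }j\}$.

**Corollary C.2.** *In this setting, let a dataset consist of the points $\frac12(y_i,z_i)$ and some fixed points. Let $w>0$ satisfy $w\varrho\le1/10$. Suppose every optimum is always within $w\varrho/100$ of $\mathcal C(wB)$. Then, on some such dataset, any given private algorithm is at distance at least $w\varrho/100$ from every optimum with probability at least $10^{-5}$.*

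*Proof.* For $B,B'$ with entries in $[-\alpha,\alpha]$, the best matching of $\mathcal C(wB)$ and $\mathcal C(wB')$ is the identity, because the base projectors are at least 2 apart in Frobenius norm. Proposition A.1(1) gives $d_W(\mathcal C(wB),\mathcal C(wB'))\ge w\|B-B'\|_F$.

Let $\hat B$ minimize the distance from $\mathcal C(w\hat B)$ to the algorithm's output over this cube. If the output is within $w\varrho/100$ of an optimum, then $\|\hat B-B\|_F\le\varrho/25$. Apply Lemma C.1 and average over the dataset. ∎

### C.4 The second term

Choose large absolute constants $C_1,C_2$, and then choose $c$ small in terms of them.

**Case 1: $s_*<C_1\Delta^2$.** The second term is $O(\Delta^2/\psi)$. This is at most a constant times the first term, so C.2 suffices.

**Case 2: $C_1\Delta^2\le s_*\le C_2\psi$.** Keep the base anchors and set

$$N=\Big\lfloor\frac{\sqrt D}{1000\varepsilon}\Big\rfloor,\qquad\varrho=\Delta\sqrt{n/N},\qquad\nu=\alpha/1000.$$

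Then $N/n=\Theta(s_*)$, and $\varrho\le10^{-4}$ for large $C_1$. Let the $y_i$ be $N$ copies of each coordinate vector of $\mathbb R^K$, and add the points $\frac12(y_i,z_i)$. There are $KN\le n/4$ of them. Each lies in the unit ball and is within $\varrho/\sqrt K$ of its base subspace. The base subspaces therefore have cost at most $\Delta^2$ and witness separation.

Every nonzero point has a projection of norm $1/2$ on its own base subspace and projection zero on the others. By (3), every optimum has the intended clusters.

Put $g=\lambda+N/(4n)$ and $w=N/(4ng)$. In base coordinates, each cluster has Gram matrix $ngI$. The concatenated cross moments equal $ngw(B+\nu\Xi)$, where each column of $\Xi$ is an average of vectors $\xi_i$. In particular $\|\nu\Xi\|_F\le\varrho/1000$. Write an optimum as a tuple of graphs $B^*$ over the base subspaces. Propositions A.1(3) and A.2 give

$$\|B^*-w(B+\nu\Xi)\|_F\le2\Delta^2/g=8w\varrho^2.$$

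The optimum is thus within $\sqrt2\,w\varrho(10^{-3}+8\varrho)\le w\varrho/100$ of $\mathcal C(wB)$. Corollary C.2 gives error $\Omega(w\varrho)=\Omega(\Delta\sqrt{s_*}/\psi)$. This also covers $\Delta s_*/\psi^{3/2}$, since $s_*\le C_2\psi$.

**Case 3: $s_*>C_2\psi$.** Replace each base anchor $y_i/2$ by $\frac12(y_i,z_i)$. Here $N=4n\lambda$. Choose $\nu$ and $\varrho$ by

$$\nu\sqrt{DK}=\Delta\sqrt{n/N},\qquad\varrho=\min\Big\{\frac1{10},\ \nu\sqrt{DK}\,\frac{\sqrt D}{\varepsilon N}\Big\}=\Theta\Big(\min\Big\{1,\frac{\Delta s_*}{\psi^{3/2}}\Big\}\Big).$$

The hypotheses of Lemma C.1 hold, and all points lie in the unit ball. We check that $\mathcal C(B)$ is a witness.

The displacements $\nu\xi_i/2$ have normalized sum of squares at most $\Delta^2/4$, which gives (S1). Unit vectors in different subspaces have inner product at most $\varrho^2$ in absolute value, which gives (S4). For a unit vector $v=(u,B_ju)$ in subspace $j$, where $B_j$ is the $j$th column block of $B$,

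$$\langle(y,B_jy),v\rangle=\langle y,(I+B_j^\top B_j)u\rangle,\qquad\|(I+B_j^\top B_j)u\|\ge1.$$

Also $h(x)\ge1/2$ for every nonzero point, as is seen by projecting onto $\mathbb R^K$. By Minkowski's inequality, the left side of (S2) is at least $(\sqrt\lambda-\Delta)^2\ge\psi$, and that of (S3) is at least $(4\sqrt\kappa-\Delta)^2\ge\kappa$.

By (3), every optimum is within $4\Delta/\sqrt\psi$ of $\mathcal C(B)$. For large $C_2$ and small $c$, this is at most $\varrho/100$. Corollary C.2 with $w=1$ gives error $\Omega(\varrho)$, which has the order of the second term because $s_*>\psi$.

Taking the larger of the bounds from C.2 and C.4 proves Theorem 4.1. ∎
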